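# HYPERTRANSCENDENCE OF OPTIMAL POLICIES FOR A CLASS OF DISCOUNTED MARKOV DECISION PROCESSES WITH POLYNOMIAL COSTS

Claude

*Autonomous unpublished manuscript*

This paper asks whether the optimal policy of a discounted Markov decision process with unbounded costs can be written down. "Closed form" is understood in a wide sense: finitely many analytic pieces, each of them differentially algebraic. The processes considered are $x_{t+1}=F(x_t)+a_t+\xi_t$ on $\mathbb R^n$ with cost $h(x)+g(a)$. Here $F,g,h$ are nonconstant polynomials, $g$ and $h$ are coercive, and the leading forms satisfy a nondegeneracy condition which is automatic for $n=1$. Convexity is not required. Suppose that $\deg F\ge2$ or $\deg h>\deg g$, and that the noise has a sufficiently regular density, for instance a Gaussian one. It is proved that, for every discount factor, neither the value function nor any optimal stationary policy has a closed form. In particular, for such noise and quadratic $g$, a model of this class is solvable in closed form if and only if it is linear-quadratic. The same conclusions hold for scalar deterministic models. Closed forms are also excluded for the controlled Lindley random walk with exponential noise, a linear holding cost, and a strongly convex polynomial action cost with a positive minimizer.

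*Keywords:* discounted Markov decision process, closed-form solution, hypertranscendental function, moment function, linear-quadratic model, Lindley random walk

*Classification:* 90C40, 93E20, 12H05

## 1. INTRODUCTION

Let $F:\mathbb R^n\to\mathbb R^n$ and $g,h:\mathbb R^n\to[0,\infty)$ be polynomials, let $\xi$ be a random vector, and let $0<\alpha<1$. Consider the optimality equation

$$V^*(x)=\min_{a\in\mathbb R^n}\big[h(x)+g(a)+\alpha E\,V^*(F(x)+a+\xi)\big],\qquad x\in\mathbb R^n,\tag{1}$$

and let $f^*(x)$ denote a minimizer. When $F$ is affine and $g,h$ are coercive quadratics, $V^*$ is quadratic and $f^*$ is affine. The question studied here is whether $V^*$ or $f^*$ can be given by a formula in any other case.

The qualitative theory of Markov decision processes (MDPs) is largely motivated by the belief that they cannot. Montes-de-Oca and Lemus-Rodríguez [12] obtained continuity of $V^*$ and $f^*$ from a version of Berge's theorem for costs which are moment functions; see [7] for a more general version of that theorem. They observed in their Remark 3.2 that even a one-stage polynomial problem may have a minimizer which is not expressible by radicals. Such a minimizer is nevertheless an algebraic function of the coefficients. Thus the Abel–Ruffini theorem leaves open whether (1) can be solved by algebraic functions, integrals, special functions and their inverses.

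The first part of this paper gives two criteria for a function to be *hypertranscendental*, that is, to satisfy no algebraic differential equation. This property excludes all the usual kinds of formula at once (see Remark 2.1).

The second part applies the criteria to discounted MDPs. Suppose that the cost is a moment function, that the leading forms are nondegenerate, that $\xi$ has finite moments, and that $\deg F\ge2$ or $\deg h>\deg g$. Theorem 4.1 then shows the following.

- If the noise has a sufficiently regular density, neither $V^*$ nor $f^*$ has a closed form. The same is true of scalar deterministic models, and of scalar convex models with bounded noise.
- Whatever the law of the noise, along almost every ray $V^*$ is not even within bounded distance of a nonoscillating differentially algebraic function.

No exceptional set of discount factors or of lower-order coefficients has to be removed. For quadratic $g$, and in the cases of the first item, this characterizes the linear-quadratic models as the only solvable ones (Corollary 4.1). Theorem 5.1 excludes closed forms for a family of Lindley random walks with exponential noise, which includes Example 5.1 of [12] with that noise.

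Both proofs rest on the fact that each future period leaves a new scale in the behavior of the solution at infinity. In (1), period $j$ contributes a nonzero term of order $|x|^{\rho^jD}$, where $D$ is the degree of growth of $V^*$ and $0<\rho<1$. In the Lindley model, after an analytic continuation, period $j$ contributes a $j$ times iterated logarithm. An algebraic differential equation cannot accommodate all these scales.

The rarity of explicit solutions is commonly cited as the reason for approximate dynamic programming [16, 17], and polynomial regulators are treated by series methods [1, 4]. These works do not prove that formulas are impossible. When $n=1$, $\xi=0$, $F$ is affine, $g$ is quadratic and $\deg h>2$, the Euler equation is a generalized Hénon map. Bedford and Smillie [2] showed that such maps have no invariant algebraic curve, which is an obstruction to algebraic solutions, and Favre and Jonsson [5] studied their behavior at infinity through valuations. The recent preprint [18] gives a "linear or no closed form" alternative for Witsenhausen's two-stage decentralized problem. No published result appears to exclude differentially algebraic solutions of (1).

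The tools have classical antecedents. Theorem 3.1 adapts theorems of Ostrowski [13] and of Grigoriev and Singer [8] on generalized power series to functions with a partial asymptotic expansion. Its proof uses a stabilization argument in the style of Kaplansky [11]. Theorem 3.2 uses the principle that the number of distinct growth classes is bounded by the transcendence degree; see Rosenlicht [14]. The contribution here is to show that optimality forces these obstructions to occur.

Section 2 defines closed forms, and Section 3 proves the two criteria. Section 4 treats polynomial MDPs, and Section 5 the Lindley walk. After the conclusions, two appendixes supply the proofs of the regularity lemmas.

## 2. PRELIMINARIES

"Analytic" means real analytic. The letters $c,C$ in estimates denote positive constants which may vary, and $\delta:=t\,d/dt$. The *leading form* of a polynomial map is its homogeneous part of highest degree.

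**Definition 2.1.**

(a) An analytic function on a connected open subset of $\mathbb R^n$ is *differentially algebraic* (d.a.) if it and its partial derivatives of all orders generate a field of finite transcendence degree over $\mathbb R$. Otherwise it is *hypertranscendental*. A vector function is d.a. if all its components are.

(b) A function on $X=\mathbb R^n$ or $X=[0,\infty)$ has a *closed form* if it is d.a. on each of finitely many disjoint, connected, open semialgebraic sets whose union is dense in $X$. For $n=1$ these sets are intervals.

(c) A smooth function on a half-line $(t_0,\infty)$ is *nonoscillating* if each of its derivatives is eventually monotone.

**Remark 2.1.** An analytic function $u$ of one variable is d.a. exactly when $P(t,u,u',\dots,u^{(r)})=0$ for some nonzero polynomial $P$. The algebraic, elementary, elliptic, Bessel and hypergeometric functions are d.a., and so is the normal distribution function. The class is closed under arithmetic operations, composition, inversion, differentiation, integration, and solution of algebraic differential equations with d.a. coefficients. The Gamma function does not belong to it. See [13, 15].

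**Lemma 2.1.** If $u$ has a closed form on $\mathbb R^n$, then for almost every $\omega$ the function $t\mapsto u(t\omega)$ is d.a. on some half-line $(t_0,\infty)$.

*Proof.* The complement of the pieces lies in the zero set of a nonzero polynomial. If the leading form of this polynomial does not vanish at $\omega$, then $t\omega$ eventually stays in one piece. On that piece the functions $(x\cdot\nabla)^iu$, $i\ge0$, are algebraically dependent over $\mathbb R$. Their restrictions to the ray are $\delta^i[u(t\omega)]$. □

**Lemma 2.2.** If $u$ is nonoscillating and $u(t)=O(t^e)$, then $\sup_{[t/2,2t]}|u^{(k)}|=O(t^{e-k})$ for every $k$.

*Proof.* By the mean value theorem for $k$-th differences, each of the intervals $[t/4,t/2]$ and $[2t,4t]$ contains a point at which $|u^{(k)}|\le Ct^{e-k}$. For large $t$, $u^{(k)}$ is monotone between these two points. □

## 3. THE HYPERTRANSCENDENCE THEOREMS

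Let $u$ be a real function on a half-line $(t_0,\infty)$.

**The Expansion Condition (EC).** There are an infinite sequence of rational numbers $e_0>e_1>\dots>0$ and nonzero real numbers $a_0,a_1,\dots$ such that, for every $N$,

$$u(t)-u_N(t)=O(t^{e_N}),\qquad\text{where }u_N(t):=\sum_{i<N}a_it^{e_i}.$$

**The Derivative Condition (DC).** There is an unbounded set $T\subset(0,\infty)$ such that, for every $k$,

$$\sup_{[t/2,\,2t]}|u^{(k)}|=O(t^{e_0-k})\qquad\text{as }t\to\infty\text{ in }T.$$

**Theorem 3.1.** An analytic function which satisfies the EC and the DC is hypertranscendental.

*Proof.* Firstly, the expansion may be differentiated along $T$:

$$\delta^k(u-u_N)(t)=O(t^{e_N}),\qquad t\in T.\tag{2}$$

Indeed, the functions $\eta_t(x)=t^{-e_0}(u-u_{N+1})(tx)$, for large $t\in T$, are bounded in $C^K[1/2,2]$ for every $K$, and $\|\eta_t\|_\infty=O(t^{e_{N+1}-e_0})$. The interpolation inequality

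$$\|\eta^{(k)}\|_\infty\le C\|\eta\|_\infty^{1-k/K}\|\eta\|_{C^K}^{k/K},$$

with $K$ large, gives $\delta^k(u-u_{N+1})=O(t^{e_N})$ on $T$. Adding the term $a_Nt^{e_N}$ gives (2).

Secondly, for $P\in\mathbb R[t,Y_0,\dots,Y_r]$ write $P[v]=P(t,v,\delta v,\dots,\delta^rv)$ and $\partial_i=\partial/\partial Y_i$. Each $P[u_N]$ is a finite linear combination of rational powers of $t$. The following statements will be proved for every $P\ne0$, with the convention $\ell(0)=-\infty$.

(i) For all large $N$, $P[u_N]$ has the same nonzero leading term $b(P)t^{\ell(P)}$.

(ii) For all large $N$ and all $i$, $\ell(\partial_iP)+e_N<\ell(P)$.

The proof is by induction on the total degree in $Y_0,\dots,Y_r$. Degree zero is trivial. Suppose that the degree is positive, and put $\ell'=\max_i\ell(\partial_iP)$. By (ii), applied repeatedly to the derivatives of $P$,

$$\ell(\partial^IP)+|I|e_N<\ell'+e_N\tag{3}$$

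for all multi-indices with $|I|\ge2$ and all large $N$. Taylor's formula therefore yields

$$P[u_{N+1}]-P[u_N]=a_N\chi(e_N)t^{\ell'+e_N}+\text{lower powers},\qquad 
\chi(e):=\sum_{i:\,\ell(\partial_iP)=\ell'}b(\partial_iP)e^i .$$

The polynomial $\chi$ is nonzero and the $e_N$ are distinct. Hence this difference has leading exponent exactly $\ell'+e_N$ for all $N\ge N_0$, say.

Let $\ell_N$ be the leading exponent of $P[u_N]$. Suppose that $\ell_N=\ell'+e_N$ for every $N\ge N_0$. Then each such $e_N$ lies in the additive group generated by $1,\ell',e_0,\dots,e_{N-1}$. So all the $e_N$ lie in one finitely generated subgroup of $\mathbb Q$. Such a group has only finitely many elements in $(0,e_0]$, a contradiction.

Thus $\ell_N\ne\ell'+e_N$ for some $N\ge N_0$. Then $\ell_{N+1}\ge\ell'+e_N>\ell'+e_M$ for all $M>N$, so the leading term never changes again. This proves (i) and (ii).

Finally, let $P$ have positive degree in the $Y_i$, and fix a large $N$. By (2), (3) and Taylor's formula,

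$$P[u]-P[u_N]=O(t^{\ell'+e_N})=o(t^{\ell(P)}),\qquad t\in T.$$

Consequently $P[u](t)\neq0$ for all large $t\in T$. □

**Corollary 3.1.** Suppose that $v$ satisfies the EC and that $u$ is d.a. and nonoscillating. Then, for some $\varepsilon>0$,

$$\limsup_{t\to\infty}t^{-\varepsilon}|v(t)-u(t)|=\infty.$$

*Proof.* Otherwise $u$ satisfies the EC, because all the $e_N$ are positive. By Lemma 2.2 it also satisfies the DC. This contradicts Theorem 3.1. □

**Remark 3.1.** Some control of the derivatives is indispensable in these statements. Oscillating d.a. functions approximate any continuous function on $\mathbb R$ within any prescribed positive continuous error [3].

**Theorem 3.2.** Let $J=(-\infty,b)$, with $b\le\infty$, and let $w:J\to\mathbb R$ and $y:J\to J$ be analytic. Suppose that:

(a) $y$ and $w\circ y$ are algebraic over the field $L=\mathbb R(x,w,w',\dots)$;

(b) $y(x)\to-\infty$ and $y(x)=O(\log|x|)$ as $x\to-\infty$.

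Then $w$ is hypertranscendental.

*Proof.* Let $L'$ be the field of meromorphic functions on $J$ which are algebraic over $L$. It is closed under differentiation. The identity $w^{(i+1)}\circ y=(w^{(i)}\circ y)'/y'$ and (a) show that composition with $y$ maps $L$ into $L'$. Since this composition is a field embedding, it also maps $L'$ into $L'$. Hence $L'$ contains all the iterates $y_0=x$, $y_{j+1}=y_j\circ y$.

By (b), $|y_j|\to\infty$ and $y_{j+1}=O(\log|y_j|)$ at $-\infty$. In a nonzero polynomial in $y_0,\dots,y_N$, the lexicographically highest monomial therefore dominates all the others. So the $y_j$ are algebraically independent, and $L$ has infinite transcendence degree. □

## 4. DISCOUNTED MARKOV DECISION PROCESSES

**Decision Model.** The state and action spaces are $\mathbb R^n$, and all actions are admissible. The dynamics and the cost per stage are

$$x_{t+1}=F(x_t)+a_t+\xi_t,\qquad c(x,a)=h(x)+g(a),\tag{4}$$

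where the $\xi_t$ are independent copies of $\xi$. The maps $F,g,h$ are nonconstant polynomials, with $g,h\ge0$. A term $Ba_t$ with an invertible matrix $B$ can be reduced to this form by changing $g$. Define

$$H(x):=h(x)+g(-F(x)),\qquad m:=\deg F,\quad d:=\deg g,\quad D:=\deg H,$$

and let $F_0,g_0,H_0$ be the leading forms of $F,g,H$.

**Optimality Criterion.** Policies are defined as in [9]. For a fixed $\alpha\in(0,1)$,

$$V^*(x):=\inf_\pi E_x^\pi\sum_{t\ge0}\alpha^tc(x_t,a_t).$$

The symbol $f^*$ denotes any stationary policy which is optimal for every initial state. It need not be unique.

**Assumption 4.1.**

(a) The cost is a moment function, i.e. $g$ and $h$ tend to $+\infty$ at infinity.

(b) On $\mathbb R^n\setminus\{0\}$, $g_0>0$, $H_0>0$ and $F_0\neq0$. The Jacobian determinant of $F_0$ is not identically zero.

(c) All moments of $\xi$ are finite.

For $n=1$, (b) follows from (a). Under Assumption 4.1, $d\ge2$ and $D=\max\{\deg h,md\}$.

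**Assumption 4.2.** Either $\deg F\ge2$ or $\deg h>\deg g$.

**Assumption 4.3.** One of the following holds:

(a) $\xi$ has a density $\Delta$ of bounded variation which coincides with a Schwartz function outside some ball;

(b) $n=1$ and $\xi=0$;

(c) $n=1$, $\xi$ is bounded, $F$ is affine, and $g,h$ are convex.

Case (a) includes nondegenerate Gaussian laws, uniform laws on convex bodies and, for $n=1$, exponential laws.

**Theorem 4.1.** Let Assumptions 4.1 and 4.2 hold. There is a cone $U\subset\mathbb R^n$ of full measure, equal to $\mathbb R\setminus\{0\}$ if $n=1$, with the following properties.

(a) If $\omega\in U$ and $u$ is d.a. and nonoscillating, then $\limsup_{t\to\infty}t^{-\varepsilon}|V^*(t\omega)-u(t)|=\infty$ for some $\varepsilon>0$.

(b) If Assumption 4.3(a) holds and $\omega\in U$, then neither $V^*(t\omega)$ nor $f^*(t\omega)$ is d.a. on any half-line $t>t_0$.

(c) If Assumption 4.3 holds, then neither $V^*$ nor $f^*$ has a closed form.

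**Corollary 4.1.** Let Assumptions 4.1 and 4.3 hold, and let $g$ be quadratic. The following are equivalent:

(i) $V^*$ has a closed form;

(ii) some optimal stationary policy has a closed form;

(iii) $F$ is affine and $h$ is quadratic.

The proofs require five lemmas. Assumption 4.1 is in force in all of them, and Assumption 4.2 from Lemma 4.2 onwards. Observe first that the policy $a=-F(x)$ gives

$$h\le V^*\le H+C.\tag{5}$$

Moreover, the transition law is weakly continuous and the cost is inf-compact, so the following known result applies.

**Lemma 4.1.** (Feinberg, Kasyanov and Zadoianchuk [6], Theorem 2) The value iterates starting from zero increase to $V^*$. Equation (1) holds and its minimum is attained. Optimal stationary policies exist, and they are exactly the measurable selectors of minimizers in (1).

Put $W(y):=E\,V^*(y+\xi)$. In terms of $y=F(x)+a$, equation (1) reads

$$V^*(x)=h(x)+\min_y\,[g(y-F(x))+\alpha W(y)].\tag{6}$$

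Define

$$\rho:=\frac{m(d-1)}{D-1},\qquad s_j:=\rho^jD.$$

Assumption 4.2 gives $0<\rho<1$. Let $q\ge2$ be the denominator of $\rho$ in lowest terms. It divides $D-1$, so it is coprime to $D$. Also $1-\rho\ge1/(D-1)$. Therefore

$$s_j\notin q^{1-j}\mathbb Z\quad(j\ge1),\qquad\qquad s_1+1<D.\tag{7}$$

**Lemma 4.2.** Both $V^*(x)$ and $W(x)$ equal $H_0(x)+o(|x|^D)$ as $|x|\to\infty$. Every minimizer in (6) satisfies $|y|\le C(1+|x|^\rho)$.

*Proof.* It will first be shown that

$$V^*(x)\ge c|x|^s-C\tag{8}$$

for some $s>d$. If $m=1$, then $H_0$ is the leading form of $h$, and (5) gives (8) with $s=D$.

Let $m\ge2$. A coercive polynomial grows at least like a positive power of $|x|$ (see [10], Appendix A.2), so (8) holds for some $s>0$. Any such bound passes to $W$. One of $|y|$ and $|y-F(x)|$ is at least $|F(x)|/2$, and $|F(x)|\ge c|x|^m-C$. Hence (6) gives (8) with exponent $m\min\{s,d\}$. Finitely many repetitions give the exponent $md>d$.

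Now let $y$ be a minimizer. Comparison with $y=0$ gives

$$\alpha W(y)-\alpha W(0)\le g(-F(x))-g(y-F(x)).\tag{9}$$

Thus $|y|^s\le C(1+|F(x)|^d)$, and so $y=o(|x|^m)$. It follows that $g(y-F(x))=g(-F(x))+o(|x|^{md})$. Together with (5) and (6), this proves the assertion about $V^*$. Dominated convergence gives the one about $W$.

For large $|x|$, (9) now yields $c|y|^D-C\le C|y|\,|x|^{m(d-1)}$. This is the required bound on $y$. □

Since the minimizers are locally bounded, $V^*$ is locally Lipschitz. The expression in (6), with $y$ frozen at a minimizer, touches $V^*$ from above. Hence, wherever the derivative exists,

$$\frac{d}{dt}V^*(t\omega)=\nabla h(t\omega)\cdot\omega-\nabla g(f^*(t\omega))\cdot F'(t\omega)\omega.\tag{10}$$

Next, (6) will be rescaled. For $t,\tau>0$ put

$$r_t(x):=t^{-s_1}(V^*-H)(tx),\qquad W_\tau(y):=\tau^{-D}W(\tau y),$$

$$G_t(x,y):=t^{-s_1}\big[g(t^\rho y-F(tx))-g(-F(tx))\big].$$

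Then

$$r_t(x)=\min_y\,[G_t(x,y)+\alpha W_{t^\rho}(y)].\tag{11}$$

Because $s_1=m(d-1)+\rho$, the function $G_t$ is a polynomial in $x$, $y$, $t^{-1}$ and $t^{\rho-m}$. As $t\to\infty$, the bracket in (11) converges uniformly on bounded sets to

$$\alpha\,[H_0(y)-p(x)\cdot y],\qquad p(x):=-\alpha^{-1}\nabla g_0(-F_0(x)).\tag{12}$$

By Lemma 4.2, the minimizers in (11) remain bounded when $x$ does.

**Lemma 4.3.** There is an open cone $U_1$ of full measure on which (12) has a unique minimizer $\varphi(x)$. This minimizer is nonzero, the Hessian of $H_0$ at $\varphi(x)$ is positive definite, and $\varphi$ is an analytic local diffeomorphism. The sets $U_{j+1}:=\{x\in U_1:\varphi(x)\in U_j\}$ are open cones of full measure. If $n=1$, they all equal $\mathbb R\setminus\{0\}$.

*Proof.* Let $\mathcal P$ be the set of $p$ for which $H_0(y)-p\cdot y$ has a unique minimizer, with positive definite Hessian there. Every minimizer is a subgradient at $p$ of the finite convex conjugate of $H_0$, so it is unique for almost every $p$. By Sard's theorem, almost every $p$ is a regular value of $\nabla H_0$. Thus $\mathcal P$ has full measure.

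Upper semicontinuity of the set of minimizers and the inverse function theorem show that $\mathcal P$ is open, and that the minimizer is an analytic local diffeomorphism on it. The set $\mathcal P$ is a cone. The minimizer is nonzero because $D>2$, so that the Hessian of $H_0$ vanishes at the origin.

The map $\nabla g_0$ is onto, since $g_0$ grows superlinearly. Its Jacobian determinant is therefore not identically zero. By Assumption 4.1(b), the same holds for the polynomial map $p$. Take

$$U_1=\{x\neq0:\ \det p'(x)\ne0,\ p(x)\in\mathcal P\}.$$

The assertions about $U_j$ follow because $\varphi$ is positively homogeneous and preimages of null sets under local diffeomorphisms are null. For $n=1$, both $p$ and $H_0$ are monomials, and the last assertion is immediate. □

Define $U:=\bigcap_jU_j$, so that $\varphi(U)\subset U$. By uniqueness in the limit problem, all minimizers in (11) converge to $\varphi(x)$, uniformly on compact subsets of $U_1$.

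**Lemma 4.4.** Let $j\ge1$ and $\Sigma_j:=q^{1-j}\mathbb Z\cap(s_j,D]$. There are smooth functions $A_s$, with $A_D=H_0$, and a continuous function $v_j<0$ on $U_j$ such that

$$V^*(tx)=\sum_{s\in\Sigma_j}A_s(x)t^s+(v_j(x)+o(1))\,t^{s_j}\tag{13}$$

as $t\to\infty$, locally uniformly on $U_j$. Consequently, for every $\omega\in U$, the function $t\mapsto V^*(t\omega)$ satisfies the EC with $e_0=D$.

*Proof.* By (11), (12) and Euler's identity, $r_t$ converges locally uniformly on $U_1$ to

$$v_1:=-\alpha(D-1)\,H_0\circ\varphi<0.$$

Since $H$ is a polynomial and $s_1\notin\mathbb Z$, this is (13) for $j=1$.

Suppose that (13) holds for $j$. Write $W(\tau y)=E\,V^*(\tau(y+\xi/\tau))$. By (5) and Assumption 4.1(c), the event $|\xi|>\sqrt\tau$ contributes $O(\tau^{-N})$ for every $N$. The same is true of its contribution to each moment of $\xi$. On the complementary event, apply (13) and expand each $A_s(y+\xi/\tau)$ by Taylor's formula. The resulting exponents remain in $q^{1-j}\mathbb Z$, so by (7) none equals $s_j$. Hence, locally uniformly on $U_j$,

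$$W(\tau y)=\sum_{s\in\Sigma_j}B_s(y)\tau^s+(v_j(y)+o(1))\,\tau^{s_j},\tag{14}$$

with smooth $B_s$ and $B_D=H_0$.

Fix $x_0\in U_{j+1}$, and put $\varepsilon=t^{-1/q^j}$. The function

$$\Psi(\varepsilon,x,y):=G_t(x,y)+\alpha\sum_{s\in\Sigma_j}B_s(y)\,t^{\rho(s-D)}$$

is a polynomial in $\varepsilon$ with smooth coefficients. At $\varepsilon=0$ it equals (12). Let $M(\varepsilon,x)$ be its minimum over a small closed ball centered at $\varphi(x_0)$. By Lemma 4.3 and the implicit function theorem, $M$ is smooth near $(0,x_0)$.

On this ball, by (14), the bracket in (11) equals

$$\Psi(\varepsilon,x,y)+\alpha\,t^{s_{j+1}-s_1}(v_j(y)+o(1)).$$

The minimizers of the bracket and those of $\Psi$ both tend to $\varphi(x)$. Evaluating each of the two functions at a minimizer of the other gives, uniformly near $x_0$,

$$V^*(tx)=H(tx)+t^{s_1}M(t^{-1/q^j},x)+\big(\alpha v_j(\varphi(x))+o(1)\big)t^{s_{j+1}}.$$

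Expand $M$ in its first variable. The first two terms on the right produce only exponents in $q^{-j}\mathbb Z$. By (7), they cannot cancel the last term. This proves (13) for $j+1$, with $v_{j+1}=\alpha\,v_j\circ\varphi<0$.

For $\omega\in U$, the expansions (13) are mutually consistent, by uniqueness of asymptotic expansions. Each $s_j$ occurs with a nonzero coefficient, only finitely many exponents exceed it, and $s_j\downarrow0$. This gives the EC. □

**Lemma 4.5.** Under Assumption 4.3(a), $t\mapsto V^*(t\omega)$ satisfies the DC for every $\omega\in U$. Under Assumption 4.3(b) or (c), if $V^*$ is analytic outside a bounded interval, then the DC holds for at least one $\omega\in\{-1,1\}$.

The proof is given in Appendix A.

*Proof of Theorem 4.1.* Part (a) follows from Lemma 4.4 and Corollary 3.1.

If $f^*(t\omega)$ is d.a. on a half-line, then so is $V^*(t\omega)$, by integration of (10). Part (b) therefore follows from Lemmas 4.4 and 4.5 and Theorem 3.1.

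Under Assumption 4.3(a), part (c) follows from (b) and Lemma 2.1. In the other two cases, a closed form for $V^*$ or $f^*$ would make $V^*$ d.a. near both $+\infty$ and $-\infty$. Lemmas 4.4 and 4.5 then contradict Theorem 3.1. □

*Proof of Corollary 4.1.* If (iii) fails, Assumption 4.2 holds, and Theorem 4.1(c) excludes (i) and (ii). If (iii) holds, the value iterates are nonnegative quadratic polynomials. Their finite limit $V^*$ is then one as well, and the minimizer in (1) is affine. □

**Example 4.1.** The following models have no closed form under nondegenerate Gaussian noise. The first two, which are scalar, have none without noise either.

(a) $F(x)=x$ and $c(x,a)=x^4+a^2$. Here $s_j=4/3^j$.

(b) $F(x)=x^2$ and $c(x,a)=x^2+a^2$. Here $s_j=4(2/3)^j$.

(c) $F$ is any invertible linear map of $\mathbb R^n$, and $c(x,a)=\sum_i(x_i^2-1)^2+|a|^2$. This cost is nonconvex.

**Example 4.2.** Neither Assumption 4.2 nor Assumption 4.1(b) can simply be omitted.

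(a) Take $n=1$, $\xi=0$, $F(x)=x$ and $c(x,a)=x^4+a^4$. By homogeneity, $V^*(x)=V^*(1)x^4$.

(b) Take $n=2$, $F(x_1,x_2)=(x_2,0)$ and $c(x,a)=x_1^4+x_2^4+|a|^2$. Value iteration gives

$$V^*(x)=x_1^4+x_2^4+\min_{b\in\mathbb R}\big[b^2+\alpha E(x_2+b+\xi^{(1)})^4\big]+\text{const},$$

where $\xi^{(1)}$ is the first component of $\xi$. This function is semialgebraic, so it has a closed form.

## 5. THE CONTROLLED LINDLEY RANDOM WALK

**Example 5.1.** Let the state and action spaces be $[0,\infty)$, with all actions admissible, and let

$$x_{t+1}=[x_t+a_t-\xi_t]^+,\qquad c(x,a)=x+g(a).$$

The $\xi_t$ are independent and exponentially distributed with rate $\lambda>0$.

**Assumption 5.1.** The function $g$ is a nonnegative polynomial with $g''>0$ on $\mathbb R$ and $g'(0)<0$.

For $g(a)=(a-1)^2$, this is the exponential case of Example 5.1 in [12], where the optimal policy is shown to be unique and continuous. Define

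$$v:=(V^*)',\qquad w(z):=\frac{d}{dz}E\,V^*([z-\xi]^+),\qquad y(x):=x+f^*(x).$$

**Lemma 5.1.** Let Assumption 5.1 hold.

(a) The optimal stationary policy is unique, and it is positive exactly on an interval $[0,\bar x)$ with $0<\bar x\le\infty$. On this interval,

$$v=1+\alpha\,w\circ y,\qquad w'=\lambda(v-w),\qquad g'(y-x)=1-v.\tag{15}$$

(b) Suppose that $v$ is analytic on some interval $(b,\bar x)$. Then $v,w,y$ continue from this interval to analytic solutions of (15) on $J=(-\infty,\bar x)$. Moreover $y(J)\subset J$, and $y(x)\to-\infty$ and $y(x)=O(\log|x|)$ as $x\to-\infty$.

The proof is given in Appendix B.

**Theorem 5.1.** Under Assumption 5.1, for every $\alpha\in(0,1)$ and $\lambda>0$, neither $V^*$ nor $f^*$ is d.a. on any interval $(b,\bar x)$ with $0\le b<\bar x$. In particular, neither has a closed form.

*Proof.* Suppose that one of them is d.a. on $(b,\bar x)$. Then so is $v=1-g'(f^*)$. Hence so is $w$, by the second equation in (15). This property persists under the continuation in Lemma 5.1(b).

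Let $L=\mathbb R(x,w,w',\dots)$. By (15), $v=w+w'/\lambda$ and $w\circ y=(v-1)/\alpha$ belong to $L$, and $y$ is algebraic over $L$. Theorem 3.2 shows that $w$ is hypertranscendental, a contradiction. □

## 6. CONCLUSIONS

For the models in Theorems 4.1(c) and 5.1, the optimal policy lies outside the whole class of piecewise differentially algebraic functions. Qualitative results such as those of [12] therefore cannot be replaced there by an explicit solution of this kind.

The obstruction depends on both discrete time and the infinite horizon. Without noise, every finite-horizon value function of (4) is semialgebraic. In continuous time, the scalar optimality equation with polynomial data is itself an algebraic differential equation.

Three cases are not settled here:

- models with affine $F$, nonquadratic $g$ and $\deg h\le\deg g$;
- models with degenerate leading forms, or with fewer controls than states;
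- Lindley walks with other noise laws.

Example 4.2 shows that the first two families contain solvable members which are not linear-quadratic.

## APPENDIX A: PROOF OF LEMMA 4.5

**Case (a).** Let $C^{k-1,1}$ denote the space of functions with bounded weak derivatives up to order $k$. The following statement will be proved for all $k\ge1$.

$(R_k)$ Every point of $U$ is the center of a ball $B$ such that the functions $r_t$, for large $t$, are bounded in $C^{k-1,1}(B)$.

This suffices, because $V^*(tx)=H(tx)+t^{s_1}r_t(x)$ and the segment $[1/2,2]\,\omega$ is a compact subset of $U$.

Statement $(R_1)$ follows from (11), since the minimizers are bounded and $G_t$ is uniformly Lipschitz on bounded sets.

Assume $(R_k)$. Fix $x_0\in U$, and let $B$ be the ball which $(R_k)$ provides at $\varphi(x_0)\in U$. Choose a smaller concentric ball $B'$ and a smooth cutoff $\zeta$, supported in $B$ and equal to one near $\overline{B'}$. With $r=V^*-H$,

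$$W(y)=E\,H(y+\xi)+\int\zeta(z/\tau)r(z)\Delta(z-y)\,dz+\int(1-\zeta(z/\tau))r(z)\Delta(z-y)\,dz .$$

Consider this identity for $y\in\tau B'$.

The derivatives of order $i\le k$ of $\zeta(\cdot/\tau)r$ are $O(\tau^{s_1-i})$, and the first integral inherits these bounds. Its derivatives of order $k+1$ are $O(\tau^{s_1-k})$. Indeed, one derivative may be placed on $\Delta$, whose gradient is a finite measure.

In the second integral, $|z-y|\ge c\tau$. There $\Delta$ coincides with a Schwartz function, while $r$ has polynomial growth. So this integral and all its derivatives are $O(\tau^{-N})$ for every $N$.

After rescaling, the two integrals contribute $O(\tau^{s_1+1-D})$ to $W_\tau$ in $C^{k,1}(B')$. By (7),

$$W_\tau\to H_0\quad\text{in }C^{k,1}(B').$$

Shrink $B'$ so that the Hessian of $H_0$ is uniformly positive definite on it. For $x$ near $x_0$ and large $t$, all minimizers in (11) lie in $B'$, and the bracket is uniformly strongly convex there. The minimizer $y_t(x)$ is therefore unique and uniformly Lipschitz in $x$. It solves

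$$\nabla_yG_t(x,y_t(x))+\alpha\nabla W_{t^\rho}(y_t(x))=0.\tag{16}$$

For $k\ge2$, implicit differentiation of (16) bounds $y_t$ in $C^{k-1,1}$. Finally,

$$\nabla r_t(x)=\nabla_xG_t(x,y_t(x)),\tag{17}$$

which gives $(R_{k+1})$.

**Cases (b) and (c).** Here $n=1$ and $\xi$ is bounded. All the statements below concern large $|x|$.

Write $a=f^*(x)$ and $y=F(x)+a$. Then $a\sim-F(x)$ and $y\sim\varphi(x)$, and $y$ has the sign of $F(x)$. Since $g'$ is invertible near $\pm\infty$, (10) shows that $a$ and $y$ are analytic in $x$. The function $W$ is smooth near $\pm\infty$. Differentiation of the first-order condition and of (10) gives

$$(g''(a)+\alpha W''(y))\,y'=g''(a)F',$$

$$(V^*)''=h''-F''g'(a)+(F')^2g''(a)\,\frac{\alpha W''(y)}{g''(a)+\alpha W''(y)}.$$

In particular, $y'\ne0$. The terms $h''$ and $-F''g'(a)$ are nonnegative and $O(|x|^{D-2})$. By Assumption 4.2, at least one of them has exactly this order. Also $(F')^2g''(a)=O(|x|^{D-2})$. Consequently,

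$$W''(y(x))\ge0\quad\Longrightarrow\quad c|x|^{D-2}\le (V^*)''(x)\le C|x|^{D-2}.\tag{18}$$

An unbounded closed set $\mathcal X$ will now be chosen with two properties. The bounds in (18) hold on $\mathcal X$, and $y(x)+\operatorname{supp}\xi\subset\mathcal X$ for all sufficiently remote $x\in\mathcal X$.

In case (c), value iteration shows that $V^*$ and $W$ are convex. Take $\mathcal X=\{|x|\ge R\}$ with $R$ large.

In case (b), $W=V^*$. If $m$ is odd, $y$ permutes the two ends of $\mathbb R$. If $m$ is even, it maps one of them to itself. Far out in an end which is fixed or permuted, choose a nondegenerate compact interval $I_0$ on which $(V^*)''>0$. Such an interval exists because $V^*$ grows superlinearly. Since $y$ is monotone near each end and $y(x)=o(|x|)$, there are compact intervals $I_j$ tending to infinity with $y(I_{j+1})=I_j$. By (18) and induction, $\mathcal X=\bigcup_{j\ge1}I_j$ has both properties.

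Put $M_k(x)=|x|^{k-D}|(V^*)^{(k)}(x)|$. The functions $M_0,M_1,M_2$ are bounded on $\mathcal X$, by (5), (10) and (18). Let $k\ge3$, and suppose that $M_i$ is bounded on $\mathcal X$ for all $i<k$.

For remote $x\in\mathcal X$, differentiate (16) and (17) $k-1$ times at the point $x/t$, with $t=|x|$. The only denominator which appears is $\partial_y^2G_t+\alpha W_{t^\rho}''$, and it is bounded below by a positive constant. The resulting expression for $r_t^{(k)}$ is affine in $W^{(k)}_{t^\rho}$, with bounded coefficients. Hence

$$M_k(x)\le C+C|x|^{s_1-D}\sup\{M_k(z):z\in\mathcal X,\ |z|\le|x|\}.$$

The coefficient of the supremum tends to zero, and $M_k$ is locally bounded. So $M_k$ is bounded on $\mathcal X$. This proves the DC in case (c).

In case (b), it remains to show that the intervals $I_j$ are long enough. One differentiation of (16) and (17) shows that $r_t''(x/t)$ is bounded along $\mathcal X$. Therefore $(V^*)''/H_0''\to1$ along $\mathcal X$. Substituting this into the derivative of (16) gives $y_t'(x/t)-\varphi'(x/t)\to0$. Since $\varphi$ is homogeneous of degree $\rho$,

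$$xy'(x)/y(x)\to\rho<1\qquad\text{along }\mathcal X.$$

The lengths of the $I_j$ in the coordinate $\log|x|$ thus tend to infinity. Infinitely many of these intervals lie in the same end and contain a set $\omega\,[t_j/2,2t_j]$, with $t_j\to\infty$. The DC holds with $T=\{t_j\}$. □

## APPENDIX B: PROOF OF LEMMA 5.1

**Part (a).** The conclusions of Lemma 4.1 also hold for this model and its optimality equation. Value iteration shows that $V^*$ is convex, nondecreasing, and Lipschitz with constant $1/(1-\alpha)$. Hence $W(z)=E\,V^*([z-\xi]^+)$ is convex and continuously differentiable, with

$$w(z)=\lambda\int_0^ze^{-\lambda(z-s)}v(s)\,ds,\qquad w(0)=0,\qquad 0\le w<\frac1{1-\alpha}.\tag{19}$$

The function $a\mapsto g(a)+\alpha W(x+a)$ is strictly convex. Its minimizer over $[0,\infty)$ is therefore unique. It does not exceed the minimizer of $g$, and it is continuous in $x$. By the envelope theorem, $V^*$ is continuously differentiable and $v=1+\alpha\,w\circ y$. Since $y(x)\ge x$, (19) gives

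$$w'=\lambda(v-w)\ge\lambda\big(1-(1-\alpha)w\big)>0.$$

The minimizer is positive exactly when $g'(0)+\alpha w(x)<0$. This inequality defines an interval $[0,\bar x)$ with $\bar x>0$. On it, the first-order condition is $g'(y-x)+\alpha w(y)=0$, and (15) follows.

**Part (b).** For $x<\bar x$, the first-order condition implies $x<y(x)<\bar x$. It also shows that $y$ is the inverse of

$$\psi(z):=z-\gamma(-\alpha w(z)),\qquad\gamma:=(g')^{-1}.$$

Since $w'>0$, it follows that $\psi'>1$ and $0<y'<1$. Differentiation of (15) then gives

$$w''(x)\le\lambda\big(\alpha w'(y(x))-w'(x)\big).\tag{20}$$

If $v$ is analytic on $(b,\bar x)$, then so are $w$ and $y$, by (15).

There is a point $x_1\in(b,\bar x)$ such that $w'\le w'(x_1)$ on $[x_1,\bar x)$. Indeed, if $\bar x<\infty$, the right-hand side of (20) tends to $-\lambda(1-\alpha)w'(\bar x)<0$ as $x\uparrow\bar x$, so $w'$ decreases near $\bar x$. If $\bar x=\infty$, then (19) shows that $v$ and $w$ have the same finite limit. In that case $w'$ is positive and tends to zero, so it attains its maximum on $[b+1,\infty)$.

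At any point $x$ such that $w'\le w'(x)$ on $[x,\bar x)$, inequality (20) gives

$$w''(x)\le-\lambda(1-\alpha)w'(x)<0.\tag{21}$$

By continuity, this maximum property and (21) propagate to the left of $x_1$ for as long as (20) holds with $x<y(x)<\bar x$.

The continuation can now be carried out. Put $\varepsilon=\gamma(-\alpha w(x_1))>0$. Suppose that $v,w,y$ are analytic solutions of (15) on $(b',\bar x)$, where $b'<x_1$, and that $w'>0$ there. Then $\psi$ is analytic on this interval, $\psi'>1$, and $\psi(z)\le z-\varepsilon$ for $z\le x_1$.

Hence $\psi^{-1}$ continues $y$ analytically to $(b'-\varepsilon,\bar x)$. Its values lie in $(b',\bar x)$, and it satisfies $y(x)>x$ and $0<y'<1$. The first equation in (15) then continues $v$, and the second, which is linear in $w$, continues $w$. Inequality (20) holds on the larger interval. So (21) holds to the left of $x_1$, and $w'$ remains positive. Repetition of this step, with the same $\varepsilon$, reaches the whole of $J$.

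Finally, integration of (21) gives $-w(z)\ge c\,e^{\lambda(1-\alpha)|z|}$ near $-\infty$. As $s\to+\infty$, $\gamma(s)$ grows like $s^{1/(\deg g-1)}$. Therefore $-\psi(z)\ge e^{c|z|}$ near $-\infty$. The inverse function $y$ thus tends to $-\infty$ and is $O(\log|x|)$. □
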